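# Random Tangent Spaces and the Attainable Loss of LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained LoRA adapter can lie almost entirely outside the tangent space at its initialization, yet recent experiments find that training confined to that space reaches nearly the same loss. We prove a general comparison of this kind for quadratic losses. Consider any learning rule that outputs rank-$r$ adapters, with any initialization, optimizer, and training horizon. Suppose the task distribution is $\sigma$-sub-Gaussian and the adapter's second moment in each direction is at most $K$ times the smallest task variance. Then a rule confined to the tangent space of a random initialization of rank $O(\sigma^2Kr)$ matches it, up to a small relative error and an additive error that decays exponentially in the rank. One such rule works for all quadratic losses at once. The constants do not depend on width, depth, sample size, or the Hessian, and the dependence on each of $\sigma^2$ and $Kr$ is optimal. For standard Gaussian tasks and curvature that is diagonal in a Kronecker basis, no condition on the adapter is needed, and globally optimal LoRA obeys the same power laws in the rank as its random linearization. Finally, gradient descent on LoRA from a large random initialization attains these losses in polynomially many steps.

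## 1 Introduction

LoRA (Hu et al., 2022) adapts a pretrained network by training two thin factors in each layer. Many methods choose the starting directions of these factors, using the pretrained weights (Meng et al., 2024), the task gradient (Wang et al., 2024), or the curvature (Zheng & Proutière, 2026). Much of the reported benefit of informed initialization disappears once update magnitudes and learning rates are controlled (Zhang et al., 2025; Lee et al., 2026). Anonymous (2026) report a sharper observation. They restrict the weight change to the initial tangent space, which makes the adapter linear in its parameters. The cross-entropy rises by only about 0.003, even when 88% of the unrestricted update's energy lies outside that space. Their theory controls this departure when the weights move little relative to the initial product. It leaves open why the loss gap stays small when the departure is large, and how much any initialization or optimizer could gain by leaving the tangent space.

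We bound this gain without following a trajectory. For every rank-$r$ learning rule $X$, we construct a rule $Z$ that uses the same data and takes values in a random rank-$k$ tangent space. That space is drawn without looking at the model, the data, or the task. In the Gaussian linear model, every quadratic loss satisfies

$$\operatorname{Risk}(Z)\le \operatorname{Risk}(X)+\frac{64Kr}{k}\Big(\operatorname{Risk}(X)+2^{-k/(68Kr)}\operatorname{Risk}(0)\Big),$$

where $K$ measures how far $X$ overshoots the scale of the task and $\operatorname{Risk}(0)$ is the risk without fine-tuning. The reason is that only the part of $X$ that is linearly correlated with the task lowers the risk. A rank-$r$ matrix carries so little information that this part has $O(Kr)$ degrees of freedom per row and column, which the two arms of a random tangent space can supply. Our contributions are as follows:

- **Comparison.** We prove the inequality for arbitrary Hessians, including all interactions between layers, and extend it to sub-Gaussian tasks and arbitrary data (Theorem 1).
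- **Global optima and sharpness.** For curvature diagonal in a Kronecker basis, we remove $K$ and compare with the best rank-$r$ adapter (Theorem 2). Examples show that the dependence on $K$, the dependence on the task distribution, and the use of both arms are necessary in general (Proposition 2).
- **Training.** Gradient descent on ordinary LoRA inherits these guarantees, with no restricted isometry or condition-number assumption (Theorem 3).

## 2 Preliminaries: LoRA as a Learning Rule

### 2.1 Tasks, Losses, and Rules

Weight changes lie in $\mathbb W=\bigoplus_\ell\mathbb R^{m_\ell\times n_\ell}$, with the Frobenius inner product. Matrix products are taken layerwise, and $d:=\sum_\ell(m_\ell+n_\ell)$. For a random vector or matrix $V$, let $\operatorname{Mom}(V):=\mathbb E[V\otimes V]$, so that $\langle M,\operatorname{Mom}(V)M\rangle=\mathbb E\langle M,V\rangle^2$.

A *task* is a centered random element $\Gamma\in\mathbb W$, the ideal weight change. We assume that its covariance $C:=\operatorname{Mom}(\Gamma)$ is nonsingular and choose units so that $C\succeq I$. A positive semidefinite operator $H$ on $\mathbb W$ defines the loss

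$$\mathcal L_H(\Delta):=\langle\Delta-\Gamma,\,H(\Delta-\Gamma)\rangle .$$

This is the excess squared loss of a network linearized at its pretrained weights, with $H$ the Gauss–Newton matrix of the test distribution.

The *data* $\mathcal D$ are any random variable jointly distributed with $\Gamma$. Write $\widehat\Gamma:=\mathbb E[\Gamma\mid\mathcal D]$. A *rank-$r$ rule* is a measurable function $X$ of $\mathcal D$ and independent randomness, with $\operatorname{rank}X_\ell\le r$ in every layer. Every LoRA training procedure is such a rule. If the initial product is nonzero and is subtracted from the frozen weights, $r$ should be read as twice the adapter rank. The case $\mathcal D=\Gamma$ includes global loss minimizers. We set

$$\operatorname{Err}(X):=\operatorname{Mom}(\Gamma-X),\qquad \operatorname{Risk}_H(X):=\mathbb E\,\mathcal L_H(X)=\operatorname{tr}\big(H\operatorname{Err}(X)\big).$$

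A semidefinite inequality between error operators therefore compares risks for all $H$ simultaneously.

### 2.2 Random Tangent Spaces

A *random rank-$k$ initialization* consists of factors $B_0\in\mathbb R^{m_\ell\times k}$ and $A_0\in\mathbb R^{k\times n_\ell}$ in each layer. Their entries are i.i.d. with mean $0$, variance $1$, and fourth moment at most $3$, and are independent of everything else. Gaussian, uniform, and sign entries all qualify. The tangent space is

$$T_k:=\operatorname{im}J_0,\qquad J_0[Z_B,Z_A]:=Z_BA_0+B_0Z_A .$$

We call the two summands the *arms*. This is the restricted model of Anonymous (2026), taken at a random point. The attainable losses of the two model classes are

$$\operatorname{Tan}_H(k):=\mathbb E\min_{\Delta\in T_k}\mathcal L_H(\Delta),\qquad \operatorname{Opt}_H(r):=\mathbb E\inf_{\operatorname{rank}\Delta_\ell\le r\ \forall\ell}\mathcal L_H(\Delta).$$

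Tangent vectors have rank at most $2k$, so $\operatorname{Opt}_H(2k)\le\operatorname{Tan}_H(k)$. Our subject is the reverse comparison.

### 2.3 Task Tails and Overshoot

A centered random vector $V$ is *$\sigma$-sub-Gaussian*, with $\sigma\ge1$, if

$$\mathbb E\,e^{\langle M,V\rangle}\le\exp\big(\tfrac12\sigma^2\,\mathbb E\langle M,V\rangle^2\big)\quad\text{for all }M.$$

Gaussian vectors and vectors of independent signs have $\sigma=1$, and linear maps preserve the property. Such a task may have full rank and still be fitted well at low rank when $H$ is anisotropic.

A rule has *overshoot* at most $K$, with $K\ge1$, if $\operatorname{Mom}(X_\ell)\preceq KI$ in every layer. To interpret this, take $C=I$ and suppose that no test loss is made worse than without fine-tuning by more than a factor $\Lambda$. Then $\operatorname{Err}(X)\preceq\Lambda I$, and the triangle inequality allows $K=(1+\sqrt\Lambda)^2$. For isotropic tasks, large overshoot thus implies severe damage under some test loss.

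## 3 How a Random Tangent Space Matches LoRA

Section 3.1 identifies the structure of the useful part of a low-rank rule. Section 3.2 reproduces any random matrix with this structure inside $T_k$, and Section 3.3 combines the two. Proofs are in Appendix B.1.

### 3.1 The Linear Part of a Low-Rank Rule

Call a random $Y\in\mathbb W$ *$\rho$-thin* if, in every layer,

$$\mathbb E\|U^\top Y_\ell V\|_F^2\le\rho\,(u+v)\tag{1}$$

for all deterministic $U\in\mathbb R^{m_\ell\times u}$ and $V\in\mathbb R^{n_\ell\times v}$ with orthonormal columns. For comparison, a standard Gaussian matrix has energy $uv$ in such a block.

**Lemma 1 (Thinness of the Linear Part).** *Let $g$ be $\sigma$-sub-Gaussian with $\operatorname{Mom}(g)=I$. Let $X$ be jointly distributed with $g$, with layerwise rank at most $r$ and overshoot at most $K$. Put $S:=\mathbb E[X\otimes g]$. Then $Sg$ is $4\sigma^2Kr$-thin.*

The matrix $Sg$ is the linear regression of $X$ on $g$. It generally has full rank, and thinness is the property that it retains from $X$.

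### 3.2 Reproducing a Thin Matrix with Two Arms

**Lemma 2 (Row–Column Splitting).** *If a random matrix $Y$ is $\rho$-thin, then $Y=Y'+Y''$, where $Y'$ and $Y''$ are deterministic linear functions of $Y$ with $\mathbb E\,Y'Y'^\top\preceq\rho I$ and $\mathbb E\,Y''^\top Y''\preceq\rho I$.*

Up to constants, this is the noncommutative Varopoulos lemma of Pisier (2011). We include a short proof. One arm can estimate $Y'$ without bias, and the other can estimate $Y''$. With $b$ random directions, the sampling error has variance $O(\rho/b)$ in every direction of $\mathbb W$. That error can then be treated as a smaller task and corrected with fresh directions.

**Proposition 1 (Tangent-Space Simulation).** *Let $Y_0$ be a $\rho$-thin linear function of $\Gamma$, with $\rho\ge2$, and let $Y$ be $\rho'$-thin. For every $k\ge1$ there is $Z=J_0\theta^*\in T_k$, linear in $Y$ for each value of the initialization, such that*

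$$\operatorname{Err}(Z)-\operatorname{Err}(Y)=\operatorname{Mom}(Z)-\operatorname{Mom}(Y)\preceq\frac{16\rho'}{k}\Big(\operatorname{Err}(Y_0)+2^{-k/(17\rho)}C\Big)$$

*and $\mathbb E\|\theta^*\|_F^2\le4\rho'd/k$.*

### 3.3 The Comparison Theorem

**Theorem 1 (Random Tangent Spaces Match Low-Rank Rules).** *Let $\Gamma$ be $\sigma$-sub-Gaussian, let $\mathcal D$ be any data, and let $X$ be a rank-$r$ rule with overshoot at most $K$. For $k\ge1$, set*

$$\kappa:=\sigma^2Kr,\qquad\delta:=64\kappa/k,\qquad\varepsilon:=\delta+2\sqrt\delta .$$

*There is $Z\in T_k$, linear in $\widehat\Gamma$ for each value of the initialization, such that*

$$\operatorname{Err}(Z)\preceq\operatorname{Err}(X)+\varepsilon\Big(\operatorname{Err}(X)+2^{-k/(68\kappa)}C\Big).\tag{2}$$

*The last term also bounds $\operatorname{Mom}(Z)-\operatorname{Mom}(X)$ from above. If $\widehat\Gamma$ is $\sigma$-sub-Gaussian as well, both conclusions hold with $\varepsilon=\delta$.*

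The last case covers $\mathcal D=\Gamma$. It also covers the Gaussian linear model, in which $\Gamma$ is Gaussian and the labels are fixed linear measurements of $\Gamma$ plus independent Gaussian noise. There $\sigma=1$ and $Z$ is linear in the labels. In these cases, for any $\epsilon,\nu\in(0,1)$, a rank $k=O\big(\kappa(\epsilon^{-1}+\log\nu^{-1})\big)$ gives

$$\operatorname{Risk}_H(Z)\le(1+\epsilon)\operatorname{Risk}_H(X)+\nu\operatorname{Risk}_H(0)\qquad\text{for every }H.$$

For arbitrary data, $\epsilon^{-1}$ becomes $\epsilon^{-2}$.

The construction uses the law of $X$, but this knowledge is unnecessary once $H$ is fixed. The least-squares projection of $\widehat\Gamma$ onto $T_k$ in the $H$-seminorm is at least as good as $Z$, so it competes with all rank-$r$ rules at once.

Theorem 1 does not say that $X$ is close to $T_k$. For Gaussian factors and $k\le\min(m_\ell,n_\ell)$, the expected fraction of the energy of $X_\ell$ outside $T_k$ is $(1-k/m_\ell)(1-k/n_\ell)$. In wide layers, the matched adapter is almost orthogonal to the space that matches it. A large departure ratio is therefore compatible with a small loss gap.

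## 4 Global Optima and Sharpness

### 4.1 Curvature Diagonal in a Kronecker Basis

Call $H$ *Kronecker-diagonal* if

$$\langle\Delta,H\Delta\rangle=\sum_{\ell,i,j}w_{\ell ij}\,(U_\ell^\top\Delta_\ell V_\ell)_{ij}^2$$

for orthogonal $U_\ell,V_\ell$ and arbitrary weights $w_{\ell ij}\ge0$. This class contains K-FAC (Martens & Grosse, 2015), its eigenvalue-corrected form (George et al., 2018), and diagonal Fisher approximations. Minimizing such a loss at a given rank is weighted low-rank approximation, which is NP-hard in the worst case (Gillis & Glineur, 2011).

**Theorem 2 (Comparison with the Global Optimum).** *There is a universal constant $c_0$ with the following property. If $\Gamma$ is standard Gaussian and $H$ is Kronecker-diagonal, then for all $r,k\ge1$,*

$$\operatorname{Tan}_H(k)\le\operatorname{Opt}_H(r)+\frac{c_0r}{k}\Big(\operatorname{Opt}_H(r)+2^{-k/(c_0r)}\operatorname{tr}H\Big).\tag{3}$$

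**Corollary 1 (Equal Rank Scaling Laws).** *In the setting of Theorem 2, for every $\gamma>0$, the quantities*

$$\sup_{k\ge0}\,(1+k)^\gamma\operatorname{Tan}_H(k)\qquad\text{and}\qquad\sup_{r\ge0}\,(1+r)^\gamma\operatorname{Opt}_H(r)$$

*agree up to a factor that depends only on $\gamma$.*

In this setting, no initialization or optimizer achieves a better power law in the rank than least squares in a random tangent space.

### 4.2 When Leaving the Tangent Space Helps

**Proposition 2 (Sharpness).**

1. *For all $K,r,k\ge1$ and $\nu>0$, there are a standard Gaussian task on two layers, a loss $H$, and a rank-$r$ rule $X$ with overshoot at most $K$ such that*
$$\operatorname{Risk}_H(X)\le1+\nu,\qquad\operatorname{Risk}_H(0)=1+\frac{Kr}{k},\qquad\operatorname{Tan}_H(k)\ge1+\frac{Kr}{2k}-\nu .$$
2. *On one $n\times n$ layer, there are a task with $C=I$ and $\sigma^2=n$ and an error-free rule with $r=K=1$, for which $\operatorname{Tan}_I(k)\ge(1-2k/n)\operatorname{Risk}_I(0)$.*
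3. *On one $m\times n$ layer with a standard Gaussian task, there are a loss $H$ and a zero-risk rule with $r=K=1$, for which every rule of the form $Z_BA_0$ has risk at least $(1-k/n)\operatorname{Risk}_H(0)$.*

All three examples use $\mathcal D=\Gamma$. Part 1 shows that both the rank threshold $Kr$ and the relative error $Kr/k$ are optimal up to constants. Letting $K\to\infty$ also shows that Theorem 2 fails for general $H$. Part 2 shows that the rank must grow linearly in $\sigma^2$. Its task has exactly low rank in unknown directions, which is the familiar setting in which learning directions helps. Part 3 shows that both arms are needed. The comparison fails for the linearization of vanilla LoRA at $B_0=0$, and hence for the smaller core-only model $B_0MA_0$. This is consistent with the much larger loss gap that Anonymous (2026) measure for core-only training.

## 5 Training from a Random Initialization

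We now train ordinary rank-$k$ LoRA. Start from the factors $(aB_0,aA_0)$, subtract the initial product so that $\Delta=BA-a^2B_0A_0$, and apply gradient descent on $\mathcal L_H(\Delta)$ to both factors with learning rate $\eta$. Let $\Delta_t$ be the weight change after $t$ steps. We normalize $\|H\|_2=1$.

**Theorem 3 (Global Guarantee for LoRA Training).** *Let $\Gamma,X,\kappa,\delta$ be as in Theorem 1, and let $k\ge16\kappa$ and $\nu\in(0,1)$. Choose*

$$a^2\ge\frac d{\nu^3},\qquad\eta=\frac{\nu^3}{8kd\,a^2},\qquad N=\Big\lceil\frac{4kd^2}{\nu^6}\Big\rceil .$$

*Then*

$$\mathbb E\min_{t<N}\mathcal L_H(\Delta_t)\le(1+\delta)\operatorname{Risk}_H(X)+\big(\delta\,2^{-k/(68\kappa)}+11\sigma^2\nu\big)\operatorname{Risk}_H(0).$$

*In the setting of Theorem 2, for any $k\ge c_0r$, the same choices make the left side at most the right side of (3) plus $11\nu\operatorname{tr}H$.*

The scaling $\eta\propto a^{-2}$ is the step-matched rule of Anonymous (2026) for gradient descent. The required rank does not grow with the number of training examples or with the condition number of $H$.

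## 6 Conclusion

For quadratic losses, we showed that a random tangent space of rank $O(\sigma^2Kr)$ matches any rank-$r$ learning rule, up to the errors in Theorem 1. A much larger advantage in rank from choosing or learning directions requires a task distribution with a large sub-Gaussian constant, or a rule that moves some direction far beyond the smallest task scale. Both exceptions occur. For standard Gaussian tasks and Kronecker-diagonal curvature, the comparison holds against the global optimum. The departure of an adapter from its initial tangent space therefore does not, by itself, show that the departure was needed.

## References

Anonymous. LoRA initialization geometry and learning-rate transfer. Submission to ICLR 2027, 2026.

A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. *ICML*, 2021.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

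T. George, C. Laurent, X. Bouthillier, N. Ballas, and P. Vincent. Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. *NeurIPS*, 2018.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Limitations of lazy training of two-layers neural networks. *NeurIPS*, 2019.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

U. Jang, J. D. Lee, and E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

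J. Kim, J. Kim, and E. K. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML*, 2025.

Y.-A. Lee, C.-Y. Ko, P.-Y. Chen, and M.-Y. Yeh. Learning rate matters: Vanilla LoRA may suffice for LLM fine-tuning. arXiv:2602.04998, 2026.

S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. *ICML*, 2023.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

F. Meng, Z. Wang, and M. Zhang. PiSSA: Principal singular values and singular vectors adaptation of large language models. *NeurIPS*, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

G. Pisier. Real interpolation between row and column spaces. *Bull. Pol. Acad. Sci. Math.*, 2011.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

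N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

N. Subedi, C. Shen, and P. Zhao. When does subspace direction matter for LoRA? arXiv:2611.23428, 2026.

A. Terracini. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rend. Circ. Mat. Palermo*, 1911.

S. Wang, L. Yu, and J. Li. LoRA-GA: Low-rank adaptation with gradient approximation. *NeurIPS*, 2024.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

D. P. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431, 2024.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

Z. Zhang et al. The primacy of magnitude in low-rank adaptation. *NeurIPS*, 2025.

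F. Zheng and A. Proutière. Curvature-guided LoRA: Matching full fine-tuning in function space. arXiv:2603.29824, 2026.

## A Related Work

**LoRA initialization and tangent models.** The question studied here comes from the restricted-training experiment of Anonymous (2026). Their finite-horizon theorem compares large-amplitude LoRA with its own linearization, whereas Theorem 1 compares a random linearization with arbitrary low-rank rules. The closest theoretical result is that of Zheng & Proutière (2026). For one layer with K-FAC curvature, they compute the loss of a tangent model and identify the best initialization, which depends on the labels through a whitened gradient. Our tangent space is independent of both the labels and the curvature, and Theorem 1 allows any Hessian. Subedi et al. (2026) find that direction matters in few-shot problems whose activation subspace is aligned with the task. Their analysis concerns the first update and subspace estimation, while ours concerns attainable risk.

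**Theory of LoRA training.** Malladi et al. (2023) show that the LoRA kernel approximates the full fine-tuning kernel entrywise. Jang et al. (2024) exclude spurious local minima in the linearized regime at ranks of the order of the square root of the sample size. Kim et al. (2025) use restricted strong convexity and smoothness. Theorem 3 needs neither condition, but it is an average-case comparison with a lower rank. Its proof combines lazy scaling (Chizat et al., 2019), the displacement coordinates of Anonymous (2026), and a comparator argument as in Ji & Telgarsky (2020). The new ingredient is the comparator. Known separations between networks and their linearizations (Yehudai & Shamir, 2019; Ghorbani et al., 2019) exploit structured targets, as does part 2 of Proposition 2.

**Low-rank approximation.** For a single Kronecker product $H$, the tangent-space error factors into two errors of the type bounded by Halko et al. (2011). This factorization is unavailable for general weights or Hessians. Worst-case algorithms for weighted approximation obtain additive error (Bhaskara et al., 2021) or assume structure such as low-rank weights (Woodruff & Yasuda, 2024). Theorem 2 allows arbitrary weights and assumes a Gaussian target.

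**Tangent spaces of low-rank varieties.** By the lemma of Terracini (1911), a linear image of the rank-$r$ matrices has the same dimension as the image of a generic tangent space. Theorem 1 can be read as a metric counterpart of that statement.

**Proof techniques.** The information inequality in Lemma 1 is of the type used by Russo & Zou (2016). Proposition 1 uses Maurey's sampling argument (Pisier, 1981) and corrects errors with fresh batches, as in the golfing scheme of Gross (2011). Srebro et al. (2004) applied Warren's theorem to sign patterns of low-rank matrices, as we do in Lemma B.1.

## B Proofs

We repeatedly use the following fact. If $V'$ is obtained by projecting each coordinate of $V$ orthogonally onto the same closed subspace of $L^2$, then

$$\operatorname{Mom}(V)=\operatorname{Mom}(V')+\operatorname{Mom}(V-V')\succeq\operatorname{Mom}(V').\tag{4}$$

### B.1 Proofs for Section 3

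**Proof of Lemma 1.** Fix a layer and $U,V$ as in (1). The matrix $U^\top X_\ell V$ has rank at most $r$ and second moment at most $KI$, and its regression on $g$ is $U^\top(Sg)_\ell V$. We may therefore assume that $X$ is a single $u\times v$ matrix. Write $Sg=\sum_jg_jS_j$ and $s:=\mathbb E\|Sg\|_F^2=\sum_j\|S_j\|_F^2$. We must show that $s\le4\sigma^2Kr(u+v)$, and may assume $s>0$.

*(1) A balanced factorization.* Define

$$P:=\frac1s\sum_jS_jS_j^\top,\quad Q:=\frac1s\sum_jS_j^\top S_j,\quad c:=\frac4{u+v},\quad P_1:=P+cI,\quad Q_1:=Q+cI .$$

Then $\operatorname{tr}P_1+\operatorname{tr}Q_1=6$. Choose a measurable singular value decomposition $P_1^{1/2}XQ_1^{1/2}=U_1DV_1^\top$, padded with zeros so that $D$ is $r\times r$. Put $B:=P_1^{-1/2}U_1D^{1/2}$ and $A:=D^{1/2}V_1^\top Q_1^{-1/2}$. Then $X=BA$ and

$$\operatorname{tr}(B^\top P_1B)+\operatorname{tr}(AQ_1A^\top)=2\operatorname{tr}D\le2\sqrt r\,\|P_1^{1/2}XQ_1^{1/2}\|_F .$$

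Expanding in eigenbases of $P_1$ and $Q_1$ gives $\mathbb E\|P_1^{1/2}XQ_1^{1/2}\|_F^2\le K\operatorname{tr}P_1\operatorname{tr}Q_1\le9K$. Hence

$$\alpha:=\mathbb E\big[\operatorname{tr}(B^\top PB)+\operatorname{tr}(AQA^\top)\big],\qquad\beta:=c\,\mathbb E\big[\|B\|_F^2+\|A\|_F^2\big]$$

satisfy $\alpha+\beta\le6\sqrt{Kr}$.

*(2) Noisy factors.* Let $\tau^2:=\sqrt{K/r}$. Set $\widetilde B:=B+\tau\Xi$ and $\widetilde A:=A+\tau\Xi'$, where $\Xi,\Xi'$ are standard Gaussian matrices independent of each other and of $(g,X)$. Put $\widetilde X:=\widetilde B\widetilde A$ and $\tilde g:=\mathbb E[g\mid\widetilde B,\widetilde A]$. Since $\mathbb E[\widetilde X\mid g,X]=X$,

$$s=\mathbb E\langle X,Sg\rangle=\mathbb E\langle\widetilde X,Sg\rangle=\mathbb E\langle S^*\widetilde X,\tilde g\rangle .\tag{5}$$

The four terms of $\widetilde X=X+\tau B\Xi'+\tau\Xi A+\tau^2\Xi\Xi'$ are mutually uncorrelated. Therefore

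$$\mathbb E\|S^*\widetilde X\|^2=\sum_j\mathbb E\langle S_j,\widetilde X\rangle^2\le s\,(K+\tau^2\alpha+r\tau^4)=s\tau^2\big(2\sqrt{Kr}+\alpha\big).\tag{6}$$

*(3) Information in the noisy factors.* Let $\mathbb P$ be the law of $(g,\widetilde B,\widetilde A)$ and $\mathbb Q$ the law of $(g,\tau\Xi,\tau\Xi')$. Adjoining $(B,A)$ to both triples can only increase relative entropy. The formula for shifted Gaussians then gives

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le\frac{\mathbb E[\|B\|_F^2+\|A\|_F^2]}{2\tau^2}=\frac\beta{2c\tau^2}.$$

Regard $\tilde g$ as a fixed function of the last two coordinates, and let $F:=\sigma^{-2}\big(\langle\tilde g,g\rangle-\tfrac12\|\tilde g\|^2\big)$. Under $\mathbb Q$, the vectors $g$ and $\tilde g$ are independent, so sub-Gaussianity gives $\mathbb E_{\mathbb Q}e^F\le1$. Under $\mathbb P$, we have $\mathbb E_{\mathbb P}F=\mathbb E\|\tilde g\|^2/(2\sigma^2)$. The variational inequality $\mathbb E_{\mathbb P}F\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ yields

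$$\mathbb E\|\tilde g\|^2\le\frac{\sigma^2\beta}{c\tau^2}.\tag{7}$$

*(4) Conclusion.* Apply Cauchy–Schwarz to (5), and use (6) and (7):

$$s\le\frac{\sigma^2}c\,\beta\big(2\sqrt{Kr}+\alpha\big)\le\frac{\sigma^2}c\Big(\frac{\alpha+\beta+2\sqrt{Kr}}2\Big)^2\le\frac{16\sigma^2Kr}c=4\sigma^2Kr(u+v).\qquad\square$$

**Proof of Lemma 2.** For a linear contraction $\mathcal S$ on the matrix space, set $Y'=\mathcal SY$ and $Y''=Y-\mathcal SY$. For $P,Q\succeq0$ with $\operatorname{tr}P+\operatorname{tr}Q=1$, let

$$\varphi(\mathcal S;P,Q):=\mathbb E\big[\operatorname{tr}(PY'Y'^\top)+\operatorname{tr}(QY''^\top Y'')\big].$$

This function is continuous, convex in $\mathcal S$, and linear in $(P,Q)$. Both domains are compact and convex.

Fix $(P,Q)$ and work in their eigenbases, with eigenvalues $p_i$ and $q_j$. Let $\mathcal S$ keep exactly the entries with $p_i\le q_j$. By (1),

$$\varphi=\sum_{i,j}\min(p_i,q_j)\,\mathbb EY_{ij}^2=\int_0^\infty\sum_{p_i>t,\ q_j>t}\mathbb EY_{ij}^2\,dt\le\rho\int_0^\infty\big(\#\{i:p_i>t\}+\#\{j:q_j>t\}\big)dt=\rho .$$

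By the minimax theorem, a single $\mathcal S$ satisfies $\varphi\le\rho$ for all $(P,Q)$. Taking $Q=0$ and then $P=0$ gives the two bounds. $\square$

**Proof of Proposition 1.** We partition the $k$ columns of $B_0$ and the corresponding rows of $A_0$ into batches. The batches are independent, and $T_k$ is the sum of their tangent spaces.

*(1) One batch.* Let $W$ be $\varrho$-thin, split in each layer as $W'+W''$ by Lemma 2. Let $(B,A)$ be a batch of size $b$, independent of $(\Gamma,W)$. Define the tangent vector

$$\overline W:=\Big(\frac1bW'A^\top\Big)A+B\Big(\frac1bB^\top W''\Big).$$

Its mean over the batch is $W$. For a row $x$ of $A$ or a column $x$ of $B$, and a fixed square matrix $G$, the moment assumptions give

$$\operatorname{Var}(x^\top Gx)=\sum_{i<j}(G_{ij}+G_{ji})^2+(\mathbb Ex_1^4-1)\sum_iG_{ii}^2\le2\|G\|_F^2 .$$

Given $W$, the variable $\langle M,\overline W-W\rangle$ is a sum of independent centered quadratic forms of this type. Hence

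$$\mathbb E\langle M,\overline W-W\rangle^2\le\frac2b\sum_\ell\mathbb E\big[\|M_\ell^\top W_\ell'\|_F^2+\|W_\ell''M_\ell^\top\|_F^2\big]\le\frac{4\varrho}b\|M\|_F^2 .$$

Since $C\succeq I$, we obtain

$$\operatorname{Mom}(W-\overline W)\preceq\frac{4\varrho}b\,C.\tag{8}$$

The coefficients of $\overline W$ have expected squared norm $\mathbb E[\|W'\|_F^2+\|W''\|_F^2]/b\le\varrho d/b$.

*(2) Correcting the sampling error.* Let $R$ be a linear map from $\mathbb W$ into the tangent space of the earlier batches, depending only on those batches. Set

$$Z:=\overline W+R(W-\overline W)=W-(I-R)(W-\overline W).$$

Given $(\Gamma,W,R)$, the last term has mean zero. Moreover, $R$ is independent of $W-\overline W$ and of $\Gamma$. Thus (8) gives

$$\begin{aligned}\operatorname{Err}(Z)-\operatorname{Err}(W)=\operatorname{Mom}(Z)-\operatorname{Mom}(W)&=\mathbb E\big[(I-R)\operatorname{Mom}(W-\overline W)(I-R)^*\big]\\&\preceq\frac{4\varrho}b\operatorname{Err}(R\Gamma).\end{aligned}\tag{9}$$

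Suppose also that the coefficients of $R\Delta$ are linear in $\Delta$, and that those of $R\Gamma$ have expected squared norm $c(R)$. Different batches use disjoint coefficients. By (8), the coefficients of $Z$ therefore have expected squared norm at most

$$\frac{\varrho d}b+\frac{4\varrho}b\,c(R).\tag{10}$$

*(3) Iteration.* Let $b:=\lceil8\rho\rceil$, so that $2b\le17\rho$, and let $q:=\lfloor k/(2b)\rfloor$. Start with $R_0=0$. Given $R_j$ with $j<q$, apply step (2) with $W=Y_0$ and a fresh batch of size $b$. The output and its coefficients are linear in $\Gamma$, so the output defines a map $R_{j+1}$. By (9) and (10),

$$\operatorname{Err}(R_{j+1}\Gamma)\preceq\operatorname{Err}(Y_0)+\tfrac12\operatorname{Err}(R_j\Gamma),\qquad c(R_{j+1})\le\tfrac d8+\tfrac12c(R_j).$$

Consequently $c(R_q)\le d/4$ and

$$\operatorname{Err}(R_q\Gamma)\preceq2\operatorname{Err}(Y_0)+2^{-q}C\preceq2\big(\operatorname{Err}(Y_0)+2^{-k/(17\rho)}C\big).$$

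Finally, apply step (2) with $W=Y$, $R=R_q$, and the remaining batch, whose size is at least $k/2$. Equations (9) and (10) give the stated bounds. The map $R_q$ depends only on the initialization and is applied to $Y-\overline Y$, so the output depends on the task only through $Y$. $\square$

**Proof of Theorem 1.** Put $\rho:=4\kappa$, $g:=C^{-1/2}\Gamma$, $S:=\mathbb E[X\otimes g]$, and $Y_0:=Sg$. By Lemma 1, $Y_0$ is $\rho$-thin. The vector $\Gamma-Y_0$ is the projection of $\Gamma-X$ onto the span of the coordinates of $g$, so (4) gives $\operatorname{Err}(Y_0)\preceq\operatorname{Err}(X)$.

It remains to choose a thin $Y$ that depends only on the data. Let $\hat g:=\mathbb E[g\mid\mathcal D]$ and $G:=\operatorname{Mom}(\hat g)$. Then $\operatorname{Mom}(g-\hat g)=I-G$. The vector $g-\hat g$ is uncorrelated with $X$ and with every square-integrable function of $\mathcal D$, so $S=\mathbb E[X\otimes\hat g]$.

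For $\lambda\in(0,1)$, let $\Pi$ be the spectral projector of $G$ for eigenvalues at least $\lambda$. Let $Y$ be the projection of $X$ onto the span of the coordinates of $\Pi\hat g$. With $G^\dagger$ the pseudoinverse,

$$Y=SG^\dagger\Pi\hat g,\qquad\operatorname{Mom}(Y)=SG^\dagger\Pi S^*\preceq\lambda^{-1}\operatorname{Mom}(Y_0).$$

Thus $Y$ is linear in $\widehat\Gamma$ and is $(\rho/\lambda)$-thin. By (4), $\operatorname{Mom}(Y)\preceq\operatorname{Mom}(X)$. Now decompose

$$\Gamma-Y=\underbrace{C^{1/2}(g-\hat g)}_{V_1}+\underbrace{C^{1/2}(I-\Pi)\hat g}_{V_2}+\underbrace{C^{1/2}\Pi\hat g-Y}_{V_3}.$$

The three terms are mutually uncorrelated. Also $\Gamma-X=V_1+(\widehat\Gamma-X)$ is an uncorrelated sum, and $V_3$ is the projection of $\widehat\Gamma-X$ onto the span of the coordinates of $\Pi\hat g$. Hence

$$\operatorname{Mom}(V_1)+\operatorname{Mom}(V_3)\preceq\operatorname{Err}(X).$$

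Since $(I-\Pi)G\preceq\frac\lambda{1-\lambda}(I-G)$, we have $\operatorname{Mom}(V_2)\preceq\frac\lambda{1-\lambda}\operatorname{Mom}(V_1)$. Therefore $\operatorname{Err}(Y)\preceq(1-\lambda)^{-1}\operatorname{Err}(X)$.

Take $\lambda=\sqrt\delta/(1+\sqrt\delta)$ and $\rho'=\rho/\lambda$. Then $(1-\lambda)^{-1}=1+\sqrt\delta$ and $16\rho'/k=\delta+\sqrt\delta$. Proposition 1 gives both conclusions with $\varepsilon=\delta+2\sqrt\delta$.

If $\widehat\Gamma$ is $\sigma$-sub-Gaussian, let $\Pi$ instead project onto the range of $G$. Then $V_2=0$, so $\operatorname{Err}(Y)\preceq\operatorname{Err}(X)$. Lemma 1, applied to the whitened vector $(G^\dagger)^{1/2}\hat g$ on that range, shows that $Y$ is $\rho$-thin. Proposition 1 with $\rho'=\rho$ gives $\varepsilon=\delta$. $\square$

### B.2 Proofs for Section 4

We use the following theorem of Warren (1968). If $f\ge p$, then $f$ real polynomials of degree at most $2$ in $p$ variables realize at most $(8\mathrm ef/p)^p$ sign vectors in $\{-1,1\}^f$.

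**Lemma B.1 (Entrywise Comparison without Overshoot).** *There is a universal constant $c_1\ge2$ with the following property. Let $\Gamma$ be a standard Gaussian matrix, and let $X$ be jointly distributed with it and have rank at most $r$. Then there are numbers $s_e$, indexed by the entries, such that the matrix $Y$ with $Y_e=s_e\Gamma_e$ is $c_1r$-thin and $\mathbb E(\Gamma_e-Y_e)^2\le\mathbb E(\Gamma_e-X_e)^2$ for every $e$.*

*Proof.* Define the gain $\gamma_e:=\big(1-\mathbb E(\Gamma_e-X_e)^2\big)_+$, and set $s_e:=1-\sqrt{1-\gamma_e}\in[0,\gamma_e]$. Then $\mathbb E(\Gamma_e-Y_e)^2=1-\gamma_e$, which proves the entrywise inequality. It remains to prove thinness.

*(1) Total gain on a set of entries.* Fix nonempty sets $I$ of rows and $J$ of columns, and put $p:=r(|I|+|J|)$. Let $F\subseteq I\times J$ consist of $f\ge p$ entries with positive gain, and put $x:=f/p$. Let $\mathcal A$ be the family of sets $\{e\in F:M_e>1\}$, as $M$ ranges over matrices of rank at most $r$.

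The entries of $M$ on $I\times J$ are quadratic polynomials in $p$ factor entries. Choose one $M$ for each member of $\mathcal A$, and raise the threshold slightly so that these sets are unchanged and all signs are strict. Warren's theorem then gives $|\mathcal A|\le(8\mathrm ex)^p$.

For real $z$ and $y$,

$$2zy-y^2=2\int_0^\infty\big[(z-t)\mathbf 1\{y>t\}+(-z-t)\mathbf 1\{-y>t\}\big]\,dt .$$

For every $t>0$, the sets $\{e\in F:\pm X_e>t\}$ belong to $\mathcal A$. By the symmetry of $\Gamma$,

$$\sum_{e\in F}\gamma_e=\mathbb E\sum_{e\in F}(2\Gamma_eX_e-X_e^2)\le4\int_0^\infty\psi(t)\,dt,\qquad\psi(t):=\mathbb E\max_{E\in\mathcal A}\sum_{e\in E}(\Gamma_e-t).$$

Each $E$ satisfies $\mathbb E\exp\big(2t\sum_{e\in E}(\Gamma_e-t)\big)=1$, so Jensen's inequality gives $\psi(t)\le\log|\mathcal A|/(2t)$. Also $\psi(t)\le f\,\mathbb E(\Gamma_e-t)_+\le f\min(1,t^{-2})$, because $\mathbb E(\Gamma_e)_+$ and $\mathbb E(\Gamma_e)_+^3$ are less than $1$. Use the first bound on $[1/x,x]$ and the second elsewhere:

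$$\sum_{e\in F}\gamma_e\le4p\,\big(2+\log(8\mathrm ex)\log x\big).$$

*(2) Squared gains.* Apply this to the $f$ largest gains in $I\times J$. For $f\ge p$, the $f$-th largest gain is either zero or at most $4\big(2+\log(8\mathrm ex)\log x\big)/x\le c\,x^{-2/3}$, with $c$ universal. All gains are at most $1$. Hence

$$\sum_{e\in I\times J}s_e^2\le p+c^2\sum_{f>p}(p/f)^{4/3}\le(1+3c^2)\,r\,(|I|+|J|).\tag{11}$$

Set $c_1:=\max(2,1+3c^2)$.

*(3) General subspaces.* For $U,V$ as in (1),

$$\mathbb E\|U^\top YV\|_F^2=\sum_{i,j}s_{ij}^2\,(UU^\top)_{ii}\,(VV^\top)_{jj}.$$

Choose $I$ and $J$ independently, with inclusion probabilities $(UU^\top)_{ii}$ and $(VV^\top)_{jj}$. Their expected sizes are $u$ and $v$, so averaging (11) proves (1) with $\rho=c_1r$. $\square$

**Proof of Theorem 2.** For $\nu>0$, choose a rank-$r$ function $X$ of $\Gamma$ with risk at most $\operatorname{Opt}_H(r)+\nu$. A measurable choice is obtained from a countable dense set of adapters. Apply Lemma B.1 in each layer, in the bases $U_\ell,V_\ell$. These changes of basis preserve rank, thinness, and the law of $\Gamma$. Since the loss is a nonnegative combination of entrywise errors, we obtain a $c_1r$-thin linear function $Y$ of $\Gamma$ with

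$$\operatorname{Risk}_H(Y)\le\operatorname{Opt}_H(r)+\nu.\tag{12}$$

Apply Proposition 1 with $Y_0=Y$, take the trace against $H$, and let $\nu\to0$. This proves (3) with $c_0=17c_1$. $\square$

**Proof of Corollary 1.** One direction follows from $\operatorname{Opt}_H(r)\le\operatorname{Tan}_H(\lfloor r/2\rfloor)$ and $1+\lfloor r/2\rfloor\ge(1+r)/2$.

For the other, repeat the calculation (9) after applying $H^{1/2}$ to the errors. Take $W=Y$ from (12), and let $R$ be the linear least-squares map onto the tangent space of the first $j$ directions. The operator $H^{1/2}(I-R)$ is uniformly bounded, so all expectations are finite. We obtain

$$\operatorname{Tan}_H(j+b)\le\operatorname{Opt}_H(r)+\frac{4c_1r}b\operatorname{Tan}_H(j).\tag{13}$$

This also holds trivially for $r=0$.

Suppose $\operatorname{Opt}_H(r)\le M(1+r)^{-\gamma}$ for all $r\ge0$. Set $c:=2^{-\gamma-4}/c_1$ and $M':=2M(2/c)^\gamma$. We show by induction that $\operatorname{Tan}_H(k)\le M'(1+k)^{-\gamma}$. The case $k=0$ holds because $\operatorname{Tan}_H(0)=\operatorname{Opt}_H(0)$. For $k\ge1$, use (13) with $j=\lfloor k/2\rfloor$, $b=k-j$, and $r=\lfloor ck\rfloor$. Then

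$$1+r\ge\tfrac c2(1+k),\qquad1+j\ge\tfrac12(1+k),\qquad4c_1r/b\le2^{-\gamma-1}.$$

Each term on the right of (13) is therefore at most $\tfrac12M'(1+k)^{-\gamma}$. $\square$

**Proof of Proposition 2.** *Part 1.* Let $p$ be a multiple of $r$. Take layers of sizes $p\times p$ and $m\times n$, where $m=p^2/r$ and $n\ge r$. Let $\iota:\mathbb R^{p\times p}\to\mathbb R^{m\times r}$ rearrange the entries, and let $V$ consist of the first $r$ columns of $I_n$. Define

$$\langle\Delta,H\Delta\rangle:=\frac{\|\sqrt{K-1}\,\iota\Delta_1+\Delta_2V\|_F^2}{km}+\frac{\|\Delta_2\|_F^2}{mn},$$

$$X_1:=0,\qquad X_2:=\big(\sqrt{K-1}\,\iota\Gamma_1+\Gamma_2V\big)V^\top .$$

The nonzero entries of $X_2$ are independent $N(0,K)$ variables in $r$ columns, so $X$ has the stated rank and overshoot. Direct calculation gives $\operatorname{Risk}_H(0)=1+Kr/k$ and $\operatorname{Risk}_H(X)=1+(K-2)r/n$.

First minimize over the subspace $T':=\{(0,Z_BA)\}$ of $T_k$, where $A$ is the second layer's initial input factor. The rows decouple, so the expected minimum is

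$$\mathbb E\min_{z\in\mathbb R^k}\Big[\frac{\|y-V^\top A^\top z\|^2}k+\frac{\|x-A^\top z\|^2}n\Big].\tag{14}$$

Here $y\sim N(0,KI_r)$, $x\sim N(0,I_n)$, and the pair $(x,y)$ is independent of $A$. This expression does not depend on $p$.

Let $n\to\infty$ by appending coordinates. Almost surely, $\|x\|^2/n\to1$, $Ax/n\to0$, and $AA^\top/n\to I_k$. The minimum in (14) therefore tends to $1+y^\top(I+\Omega)^{-1}y/k$, where $\Omega:=V^\top A^\top AV/k$. Since $\mathbb E\Omega=I_r$, Jensen's inequality gives $\mathbb E\operatorname{tr}(I+\Omega)^{-1}\ge r/2$. By Fatou's lemma, we can fix $n$ so that (14) is at least $1+Kr/(2k)-\nu/2$ and $\operatorname{Risk}_H(X)\le1+\nu$.

For a fixed subspace $T$, the expected minimum loss is $\operatorname{tr}((I-\Pi)H)$, where $\Pi$ projects onto $H^{1/2}T$. Each added dimension thus lowers it by at most $\|H\|_2\le K/(km)+1/(mn)$. Passing from $T'$ to $T_k$ adds at most $2kp+kn$ dimensions. Since $m=p^2/r$, the total reduction is below $\nu/2$ for large $p$.

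*Part 2.* Let $\Gamma=uv^\top$, with $u,v$ independent and uniform on $\{-1,1\}^n$. Then $C=I$, and

$$\mathbb E\,e^{u^\top Mv}\le\mathbb E\,e^{\|Mv\|^2/2}\le e^{n\|M\|_F^2/2}.$$

The rule $X=\Gamma$ has $r=K=1$. The space $T_k$ is independent of $\Gamma$ and has dimension at most $2kn$, so $\operatorname{Tan}_I(k)\ge n^2-2kn$.

*Part 3.* Let $H$ be the projection onto the first row, and let $X$ keep only the first row of $\Gamma$. The first row of $Z_BA_0$ lies in a subspace of dimension at most $k$ that is independent of $\Gamma$. Its risk is therefore at least $n-k$, while $\operatorname{Risk}_H(0)=n$. $\square$

### B.3 Proofs for Section 5

**Proof of Theorem 3.** Apply Proposition 1 with $Y=Y_0$. For the first statement, take $Y_0$ from the proof of Theorem 1. For the second, take it from (12), with a tolerance that is sent to zero at the end. In both cases $k\ge4\rho$. We obtain a comparator $Z=J_0\theta^*$ with $\mathbb E\|\theta^*\|_F^2\le d$ and with the risk bound given by (2) for $\varepsilon=\delta$, or by (3). It suffices to show that

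$$\mathbb E\min_{t<N}\mathcal L_H(\Delta_t)\le\operatorname{Risk}_H(Z)+11\sigma^2\nu\operatorname{Risk}_H(0).\tag{15}$$

*(1) Coordinates.* Put $h:=a^{-2}$ and $\theta=(\beta,\alpha):=\big(a(B-aB_0),\,a(A-aA_0)\big)$. Then $\Delta(\theta)=J_0\theta+h\beta\alpha$. Training is gradient descent on $f(\theta):=\mathcal L_H(\Delta(\theta))$ from $\theta_0=0$, with step $\zeta:=a^2\eta$. Write $\ell_t:=f(\theta_t)^{1/2}$ and $\ell_*:=\mathcal L_H(Z)^{1/2}$.

Set $D:=\sqrt d/\nu$ and $\Lambda:=\sqrt{kd}/\nu$. The choices in the theorem give

$$hD^2\le\nu,\qquad2hD\le\Lambda,\qquad8\zeta\Lambda^2=\nu,\qquad2\zeta\nu N\ge D^2 .$$

We have $\mathbb E\|J_0\|_2^2\le\mathbb E[\|B_0\|_F^2+\|A_0\|_F^2]=kd$. By Markov's inequality, the event $\mathcal G:=\{\|\theta^*\|_F\le D,\ \|J_0\|_2\le\Lambda\}$ has probability at least $1-2\nu^2$.

*(2) Progress on $\mathcal G$.* The derivative $\Delta'$ satisfies the identity

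$$\Delta'(\theta)[\theta-\theta^*]=\Delta(\theta)-Z+h\big[(\beta-\beta^*)(\alpha-\alpha^*)-\beta^*\alpha^*\big].$$

Suppose $\|\theta_t-\theta^*\|_F\le D$. Then the last term has norm at most $hD^2\le\nu$, and $\|\Delta'(\theta_t)\|_2\le\Lambda+2hD\le2\Lambda$. It follows that

$$\langle\nabla f(\theta_t),\theta_t-\theta^*\rangle\ge2\ell_t(\ell_t-\ell_*-\nu)\ge\ell_t^2-(\ell_*+\nu)^2,\qquad\|\nabla f(\theta_t)\|_F\le4\Lambda\ell_t .$$

Therefore

$$\|\theta_{t+1}-\theta^*\|_F^2\le\|\theta_t-\theta^*\|_F^2-2\zeta\big[(1-\nu)\ell_t^2-(\ell_*+\nu)^2\big].$$

If the bracket exceeded $\nu$ for every $t<N$, induction would keep all iterates within distance $D$ of $\theta^*$, and the squared distance would fall by more than $D^2$. This is impossible. Thus $\mu:=\min_{t<N}\ell_t^2$ satisfies $(1-\nu)\mu\le(\ell_*+\nu)^2+\nu$.

We always have $\mu\le\ell_0^2$. If $\ell_*\le\ell_0$, then $2\ell_*\le1+\ell_0^2$, and hence

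$$\mu\le\ell_*^2+3\nu+2\nu\ell_0^2 .$$

If $\ell_*>\ell_0$, this inequality is immediate.

*(3) Expectation.* A centered $\sigma$-sub-Gaussian scalar $z$ satisfies $\mathbb Ez^4\le16\sigma^4(\mathbb Ez^2)^2$, by integrating its tail bound. Diagonalizing $H$ and applying Minkowski's inequality gives $(\mathbb E\ell_0^4)^{1/2}\le4\sigma^2\operatorname{Risk}_H(0)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $6\sigma^2\nu\operatorname{Risk}_H(0)$ to $\mathbb E\mu$. Since $\operatorname{Risk}_H(0)=\operatorname{tr}(HC)\ge1$, the event $\mathcal G$ contributes at most $\operatorname{Risk}_H(Z)+5\nu\operatorname{Risk}_H(0)$. Adding the two proves (15). $\square$

## C Limitations

The results concern quadratic losses and hold in expectation over tasks and initializations. They do not cover changes in the network's Jacobian during fine-tuning. For general Hessians, the overshoot $K$ is a parameter of the rule, and we do not bound it for particular optimizers. It is measured against the smallest task variance, so an anisotropic task distribution can make it large. The constants are too large to predict the equal-rank measurements of Anonymous (2026), which also use PiSSA directions and cross-entropy. The polynomial bounds in Theorem 3 are not optimized. We do not know whether the exponentially small terms in (2) and (3) can be removed.
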